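# A short convergence proof for ADMM in SICA-penalized regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Shi, Wu, Xu and Jiao proved that the alternating direction method of multipliers (ADMM) for SICA-penalized least squares has a subsequence converging to a Karush–Kuhn–Tucker (KKT) point, provided that the thresholded iterates are bounded and the multiplier increments tend to zero. We give a short proof that replaces their analysis of the augmented Lagrangian by one linear recursion. It holds for every penalty parameter and shows that every limit point is a KKT point. By a separate argument, we also show that the iterates are always bounded, which answers a question of the same authors.

**KEYWORDS** ADMM; boundedness; KKT point; non-convex penalty; SICA

**MATHEMATICS SUBJECT CLASSIFICATIONS** 62J07; 65K05; 90C26

## 1. Introduction

A basic task in high-dimensional statistics is to estimate a sparse vector $\boldsymbol\beta\in\mathbb R^p$ from the observations

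$$\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon,\tag{1}$$

where $\mathbf X\in\mathbb R^{n\times p}$ is known, $\boldsymbol\varepsilon$ is noise and $p$ may exceed $n$. The smooth integration of counting and absolute deviation (SICA) penalty of Lv and Fan [1] leads to the SICA-penalized least squares (SPLS) problem

$$\min_{\boldsymbol\beta\in\mathbb R^p}\Big\{\frac1{2n}\|\mathbf y-\mathbf X\boldsymbol\beta\|^2+\sum_{j=1}^p p_{\lambda,a}(\beta_j)\Big\},\qquad p_{\lambda,a}(t)=\lambda\frac{(a+1)|t|}{|t|+a},\tag{2}$$

where $\lambda,a>0$ and $\|\cdot\|$ is the Euclidean norm. The penalty is non-convex. It is also bounded, so the objective is not coercive when $p>n$.

Shi et al. [2] solve (2) by ADMM [3] with a penalty parameter $\rho>0$. Their main result [2, Theorem 2.1] states that some subsequence converges to a KKT point if the thresholded iterates are bounded and the multiplier increments tend to zero. In their concluding section they ask whether the boundedness assumption can be removed.

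Related results need other hypotheses. For non-negative matrix completion, Xu et al. [4] show that all limit points are KKT points when the multipliers are bounded and have square-summable increments. Magnússon et al. [5] treat smooth objectives under the assumption that the multipliers converge. Li and Pong [6], Wang et al. [7] and Lin et al. [8] make no assumption on the multiplier increments. They take $\rho$ sufficiently large instead, and obtain boundedness from coercivity conditions.

The proof in [2], which is modelled on Wen et al. [9], is the only one we know under the hypotheses of [2]. Like the proofs in [4,6–8], it tracks the augmented Lagrangian. It bounds this function along the iterates, derives a perturbed descent inequality from strong convexity, selects a subsequence that realizes the lower limit of the Lagrangian, and refines it so that the primal steps vanish.

This paper makes two contributions. The first is a proof that needs none of these steps. Consecutive primal steps are related, up to a vanishing error, by a fixed symmetric matrix with eigenvalues at least one. Hence $m$ consecutive steps cover, asymptotically, at least $m$ times the length of the last one, and in a bounded sequence the steps must tend to zero. For the identity matrix this is the classical reason why a bounded sequence with vanishing second differences has vanishing first differences, a discrete form of Landau's inequality [10]. Ishikawa [11] uses a related long-window argument for non-expansive maps.

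The second contribution, which the first does not use, is that the iterates are always bounded. This result is in the spirit of the perceptron boundedness theorem [12,13] and of Meshulam's theorem on products of projections [14], but its proof relies on neither.

Section 2 recalls the algorithm and proves both results. Section 3 gives an example concerning ties in the thresholding step, and Section 4 closes with some remarks.

## 2. SPLS–ADMM algorithm

We begin by fixing notation for the iteration of [2], and then turn to its convergence. Throughout, $\mathbf X$, $\mathbf y$, the parameters $\lambda,a,\rho>0$ and the initial values are arbitrary.

### 2.1. Methodology

Splitting (2) with the constraint $\boldsymbol\beta=\boldsymbol\theta$ gives the augmented Lagrangian

$$\frac1{2n}\|\mathbf y-\mathbf X\boldsymbol\beta\|^2+\sum_{j=1}^p p_{\lambda,a}(\theta_j)+\langle\boldsymbol\tau,\boldsymbol\beta-\boldsymbol\theta\rangle+\frac\rho2\|\boldsymbol\beta-\boldsymbol\theta\|^2 .$$

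SPLS–ADMM minimizes it in $\boldsymbol\beta$, then in $\boldsymbol\theta$, and then updates the multiplier $\boldsymbol\tau$. Put

$$\mathbf B=\mathbf I+\frac{\mathbf X^T\mathbf X}{n\rho},\qquad \mathbf b=\frac{\mathbf X^T\mathbf y}{n\rho},$$

and define the thresholding operator by

$$\mathbb T(\mathbf z)=\operatorname*{arg\,min}_{\mathbf u\in\mathbb R^p}\Big\{\frac12\|\mathbf u-\mathbf z\|^2+\frac1\rho\sum_{j=1}^p p_{\lambda,a}(u_j)\Big\}.\tag{3}$$

For $k=0,1,2,\dots$, the iteration reads

$$\mathbf B\boldsymbol\beta^{k+1}=\mathbf b+\boldsymbol\theta^k-\boldsymbol\tau^k/\rho,\tag{4}$$

$$\boldsymbol\theta^{k+1}\in\mathbb T(\boldsymbol\beta^{k+1}+\boldsymbol\tau^k/\rho),\tag{5}$$

$$\boldsymbol\tau^{k+1}=\boldsymbol\tau^k+\rho(\boldsymbol\beta^{k+1}-\boldsymbol\theta^{k+1}).\tag{6}$$

These are Equations (10), (14) and (9) of [2]. If (3) has several minimizers, any of them may be chosen in (5).

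### 2.2. Convergence analysis

A triple $(\boldsymbol\beta^*,\boldsymbol\theta^*,\boldsymbol\tau^*)$ is a KKT point if

$$\boldsymbol\theta^*\in\mathbb T(\boldsymbol\beta^*+\boldsymbol\tau^*/\rho),\qquad \frac1n\mathbf X^T(\mathbf X\boldsymbol\beta^*-\mathbf y)+\boldsymbol\tau^*=\mathbf 0,\qquad \boldsymbol\beta^*=\boldsymbol\theta^*.\tag{7}$$

This is system (15) of [2], where the first condition is written with an equality sign. The two forms agree when the minimizer is unique. At a tie the condition has to be read as an inclusion, since otherwise the theorem of [2] would fail (see Section 3).

**Theorem 2.1 (Convergence to KKT points):** *Suppose that $\{(\boldsymbol\beta^k,\boldsymbol\theta^k,\boldsymbol\tau^k)\}$ satisfies (4)–(6), that $\|\boldsymbol\tau^{k+1}-\boldsymbol\tau^k\|\to0$ and that $\{\boldsymbol\theta^k\}$ is bounded. Then the whole sequence is bounded and each of its limit points satisfies (7). In particular, a subsequence converges to a KKT point.*

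**Proof:** By (6), $\boldsymbol\theta^k-\boldsymbol\beta^k\to\mathbf 0$. Hence $C=\sup_k\|\boldsymbol\beta^k\|$ is finite, and $\{\boldsymbol\tau^k\}$ is bounded by (4).

Let $\mathbf d^k=\boldsymbol\beta^{k+1}-\boldsymbol\beta^k$. Subtracting two consecutive instances of (4) gives

$$\mathbf B\mathbf d^k=\boldsymbol\theta^k-\boldsymbol\theta^{k-1}+o(1)=\mathbf d^{k-1}+o(1).\tag{8}$$

Thus, for each fixed $m\ge1$, as $k\to\infty$,

$$\boldsymbol\beta^{k+1}-\boldsymbol\beta^{k+1-m}=\sum_{i=0}^{m-1}\mathbf d^{k-i}=(\mathbf I+\mathbf B+\dots+\mathbf B^{m-1})\,\mathbf d^k+o(1).\tag{9}$$

The left side has norm at most $2C$. The matrix on the right is symmetric with eigenvalues at least $m$, because those of $\mathbf B$ are at least $1$. So $\limsup_k\|\mathbf d^k\|\le 2C/m$ for every $m$, that is, $\mathbf d^k\to\mathbf 0$.

Now let $(\boldsymbol\beta^k,\boldsymbol\theta^k,\boldsymbol\tau^k)\to(\boldsymbol\beta^*,\boldsymbol\theta^*,\boldsymbol\tau^*)$ along a subsequence. Then $\boldsymbol\beta^*=\boldsymbol\theta^*$, and both $\boldsymbol\beta^{k+1}$ and $\boldsymbol\theta^{k+1}$ tend to this vector along the same subsequence. The limit of (4) is $(\mathbf B-\mathbf I)\boldsymbol\beta^*=\mathbf b-\boldsymbol\tau^*/\rho$, which is the second condition in (7). The limit of (5) is the first condition: the objective in (3) is continuous in $(\mathbf u,\mathbf z)$, so the inequalities that define a minimizer pass to the limit. ■

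**Remark 2.1:** This completes the proof of [2, Theorem 2.1]. Equations (8) and (9) replace Equations (18)–(27) of [2], and they give $\mathbf d^k\to\mathbf 0$ along the whole sequence. The penalty enters only in the last sentence, so the same proof works when $\mathbb T$ is replaced by any set-valued map with a closed graph.

We next show that the boundedness assumption holds automatically.

**Theorem 2.2 (Boundedness of the iterates):** *Every sequence satisfying (4)–(6) is bounded.*

**Proof:** We bound in turn the multipliers, the component of $\boldsymbol\theta^k$ orthogonal to $N=\ker\mathbf X$, and the component in $N$.

Equation (6) can be written as

$$\boldsymbol\beta^{k+1}+\boldsymbol\tau^k/\rho=\boldsymbol\theta^{k+1}+\boldsymbol\tau^{k+1}/\rho,\tag{10}$$

so $\boldsymbol\theta^k\in\mathbb T(\boldsymbol\theta^k+\boldsymbol\tau^k/\rho)$ for $k\ge1$. Taking one-sided derivatives in (3), we get $\tau_j^k=p_{\lambda,a}'(\theta_j^k)$ if $\theta_j^k\ne0$, and $|\tau_j^k|\le p_{\lambda,a}'(0+)$ otherwise. In both cases

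$$|\tau_j^k|\le\lambda(a+1)/a,\qquad \tau_j^k\theta_j^k\ge0\qquad(k\ge1).\tag{11}$$

By (6), $\boldsymbol\beta^k-\boldsymbol\theta^k$ is then bounded, so it remains to bound $\boldsymbol\theta^k$.

Equation (4) now gives $\boldsymbol\theta^{k+1}=\mathbf B^{-1}\boldsymbol\theta^k+O(1)$. The matrix $\mathbf B^{-1}$ is the identity on $N$ and maps $N^\perp$ into itself with norm less than one. Hence the component of $\boldsymbol\theta^k$ in $N^\perp$ is bounded, and we may fix $R$ with $\operatorname{dist}(\boldsymbol\theta^k,N)^2<R$ for all $k$.

For $S\subseteq\{1,\dots,p\}$, let $\mathbf P_S$ be the orthogonal projector onto $N_S=\{\mathbf v\in N: v_j=0\text{ for all }j\in S\}$. On $N_S$, the linear map $\mathbf v\mapsto\mathbf v-\mathbf P_{S\cup\{j\}}\mathbf v$ vanishes whenever $v_j=0$, so it equals $v_j$ times a fixed vector. As there are finitely many pairs $(S,j)$, a single constant $\kappa>0$ satisfies

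$$\|\mathbf v-\mathbf P_{S\cup\{j\}}\mathbf v\|^2\le\kappa v_j^2\qquad\text{for all }S,\ j\text{ and }\mathbf v\in N_S.\tag{12}$$

Define

$$\Phi(\boldsymbol\theta)=\max_S\big\{\|\mathbf P_S\boldsymbol\theta\|^2+R(1+\kappa)^{|S|}\big\}.$$

The choice $S=\emptyset$ shows that $\|\boldsymbol\theta^k\|^2\le\Phi(\boldsymbol\theta^k)$. It therefore suffices to prove $\Phi(\boldsymbol\theta^{k+1})\le\Phi(\boldsymbol\theta^k)$.

Write $\boldsymbol\theta=\boldsymbol\theta^{k+1}$, let $S$ attain the maximum in $\Phi(\boldsymbol\theta)$, and put $\mathbf v=\mathbf P_S\boldsymbol\theta$. Subtracting $\|\boldsymbol\theta\|^2$, we see that $S$ also maximizes

$$g(S)=R(1+\kappa)^{|S|}-\|\boldsymbol\theta-\mathbf P_S\boldsymbol\theta\|^2,$$

so $g(S)\ge g(\emptyset)>0$. Suppose that $v_j\theta_j\le0$ for some $j\notin S$. Then $v_j^2\le(\theta_j-v_j)^2\le\|\boldsymbol\theta-\mathbf v\|^2$, and Pythagoras' theorem and (12) give

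$$\|\boldsymbol\theta-\mathbf P_{S\cup\{j\}}\boldsymbol\theta\|^2=\|\boldsymbol\theta-\mathbf v\|^2+\|\mathbf v-\mathbf P_{S\cup\{j\}}\mathbf v\|^2\le(1+\kappa)\|\boldsymbol\theta-\mathbf v\|^2 .$$

Thus $g(S\cup\{j\})\ge(1+\kappa)g(S)>g(S)$, a contradiction. So $v_j\theta_j>0$ for $j\notin S$, while $v_j=0$ for $j\in S$. By (11), it follows that $\langle\mathbf v,\boldsymbol\tau^{k+1}\rangle\ge0$.

Finally, $\mathbf P_S\mathbf X^T=\mathbf 0$, so $\mathbf P_S\mathbf B=\mathbf P_S$ and $\mathbf P_S\mathbf b=\mathbf 0$. Applying $\mathbf P_S$ to (4) and using (10), we obtain $\mathbf P_S\boldsymbol\theta^k=\mathbf v+\mathbf P_S\boldsymbol\tau^{k+1}/\rho$. Hence

$$\|\mathbf P_S\boldsymbol\theta^k\|^2\ge\|\mathbf v\|^2+\frac2\rho\langle\mathbf v,\boldsymbol\tau^{k+1}\rangle\ge\|\mathbf P_S\boldsymbol\theta^{k+1}\|^2 .$$

Adding $R(1+\kappa)^{|S|}$ to both sides gives $\Phi(\boldsymbol\theta^k)\ge\Phi(\boldsymbol\theta^{k+1})$. ■

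**Corollary 2.3 (Convergence without a boundedness assumption):** *Every sequence satisfying (4)–(6) has a limit point. All its limit points are KKT points if and only if $\|\boldsymbol\tau^{k+1}-\boldsymbol\tau^k\|\to0$.*

**Proof:** Theorem 2.2 gives a limit point and, together with Theorem 2.1, the 'if' part. Conversely, if all limit points satisfy (7), then $\mathbf 0$ is the only limit point of the bounded sequence $\{\boldsymbol\beta^k-\boldsymbol\theta^k\}$. The multiplier increments then tend to zero by (6). ■

## 3. An example

We show that no rule for breaking ties in (3) makes the convergence theorem true with an equality in the first condition of (7). Let $n=2$, $p=3$, $a=1$ and $\lambda=\rho=3$. Let every column of $\mathbf X$ be $(1,-1)^T$, and let $\mathbf y=\frac92(1,-1)^T$. These data are centred and normalized as in [2]. With $\mathbf 1=(1,1,1)^T$, we have $\mathbf B\mathbf 1=2\cdot\mathbf 1$ and $\mathbf b=\frac32\mathbf 1$.

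In each coordinate, (3) minimizes $h_z(t)=\frac12(t-z)^2+2|t|/(|t|+1)$. For $z>0$ the minimizers lie in $[0,z]$, and for $t\ge0$,

$$h_z(t)-h_z(0)=t\Big\{\frac{(t-1)^2}{2(t+1)}+\frac32-z\Big\}.$$

So the only minimizer is $0$ when $0<z<\frac32$, and the minimizers are $0$ and $1$ when $z=\frac32$. When $z>\frac32$, we have $h_z(t)>h_z(1)$ on $[0,1)$, and $h_z$ is strictly convex on $[1,\infty)$. The minimizer is then unique and at least $1$, and it tends to $1$ as $z\downarrow\frac32$.

Start from $\boldsymbol\tau^0=\mathbf 0$ and $\boldsymbol\beta^0=\boldsymbol\theta^0=(\frac32\pm1)\mathbf 1$, and put $\mathbf z^k=\boldsymbol\theta^k+\boldsymbol\tau^k/\rho$. By induction from (4), (5) and (10), all iterates are multiples of $\mathbf 1$ and $\mathbf z^{k+1}=(\mathbf b+\mathbf z^k)/2$. Hence $\mathbf z^k=(\frac32\pm2^{-k})\mathbf 1$, and neither run meets a tie. The two runs converge to

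$$\big(\mathbf 1,\mathbf 1,\tfrac32\mathbf 1\big)\qquad\text{and}\qquad\big(\mathbf 0,\mathbf 0,\tfrac92\mathbf 1\big),$$

so both satisfy the hypotheses of Theorem 2.1. The two limits have the same value $\boldsymbol\beta^*+\boldsymbol\tau^*/\rho=\frac32\mathbf 1$ but different $\boldsymbol\theta^*$. A single-valued operator cannot return both, so the inclusion in (7) is necessary.

## 4. Concluding remarks

The convergence theorem of Shi et al. [2] follows from the linearity of the $\boldsymbol\beta$-update and the closed graph of the thresholding operator. Its conclusion holds for every limit point, and its boundedness assumption can be deleted.

The recursion (8) depends on the loss being quadratic, so the argument does not cover generalized linear or Cox models as it stands. We also do not determine when the multiplier increments tend to zero for the choice $\rho=1$ recommended in [2]. By Corollary 2.3, that is exactly the condition under which all limit points are KKT points.
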